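# From Sliced Sensitivity to Rényi Pufferfish Privacy: Optimal Accuracy and Two Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein mechanism of Zhang and Vorobeychik calibrates noise to $\overline\Delta$, the root-mean-square $\infty$-Wasserstein sensitivity of the one-dimensional projections of a query. Its guarantee concerns projections of the output. We ask how accurate a mechanism calibrated to the same number can be if it must protect the *whole* output. In every dimension $d\ge2$ and at every Rényi order $\alpha\in(1,\infty]$, we show that the optimal error on answers of norm at most $R$ is $R(\overline\Delta/R)^{\gamma+o(1)}$, where

$$\gamma=\min\left\{\frac{2}{d+2},\ \frac{d\alpha-2}{d^2(\alpha-1)},\ \frac{2\alpha}{(2d+1)(\alpha-1)}\right\}.$$

For $d\ge3$ there are two phase transitions, at $\alpha=2+2/d$ and $\alpha=4+2/d$. A simple multiscale mechanism attains the exponent, while no additive noise alone gives any finite guarantee. The upper bound rests on a bilinear estimate for tubes, and the lower bound on projective images of a number-theoretic lattice.

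## 1 Introduction

Differential Privacy (DP) [1] hides the contribution of one record. Pufferfish Privacy (PP) [2] hides general secrets, which are tied to the data through a family of priors. Rényi Pufferfish Privacy (RPP) [3] measures the same leakage in Rényi divergence [4].

The general-purpose mechanisms for PP and RPP add noise proportional to an $\infty$-Wasserstein sensitivity [3, 5]. For vector queries this requires high-dimensional optimal transport. Zhang and Vorobeychik [6] replace it by sensitivities of one-dimensional projections, which can be computed by sorting. They observe that such a calibration may be unsound for RPP, and they introduce *Sliced RPP* (SRPP), which constrains the projections of the output.

The recipient of a release still sees the entire vector. This leads to our question: *how much unsliced privacy can sliced sensitivity certify?* There are two obstacles. First, Rényi divergence is sensitive to rare events, so it is not enough to compare sliced and unsliced transport costs. Second, an impossibility result must cover all mechanisms, including those that are not additive.

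**Contributions.** We determine the optimal accuracy exponent for all $d\ge2$ and all orders, including pure PP (Sec. 3). The result has two parts:

1. a *multiscale mechanism* (Sec. 4) that needs only the average sliced sensitivity of [6] and satisfies unsliced RPP;
2. matching *lower bounds for arbitrary mechanisms* (Sec. 5), with one extremal scenario for each regime.

For the first part, we write the difference of two secret-conditioned laws as an average of functions that are nearly constant along rays. Excess mass must then either spread along a line or lie where two rays cross, and crossings can be counted.

For the second part, we apply a projective map to a lattice. The wavefronts of each Fourier mode then pass through a common point. A little mass at that point, shared by both secrets, hides the mode from every projection.

All proofs are in the appendix.

### 1.1 Related Work

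**Pufferfish Mechanisms and Restricted Adversaries.** Refinements of the Wasserstein mechanism [3, 7, 8, 9] are calibrated through couplings of the full query laws. SRPP restricts the statistics through which leakage is measured, as does capacity bounded DP [10]. We keep the adversary unrestricted and limit what the mechanism designer knows.

**Sliced versus Unsliced Distances.** On a ball, the sharp Hölder exponent for bounding $W_1$ by its sliced version is $1/d$ [11]. For the max-sliced version it is $2/(d+2)$, by Bobkov and Götze [12] and Niles-Weed and Shkrob [13].

The closest work is by Zighem [14], who finds the exponents for all $W_p$ with $p<\infty$ and shows that $W_\infty$ admits no such control. A sliced bound therefore cannot be converted into an input for the mechanisms of [3, 5]. The Plancherel estimate in [12, 14] suffices for our upper bound when $\alpha\le2$, but it does not give the right exponent at higher orders. From [14] we also take a one-dimensional domination lemma and the device of hiding one fan of wavefronts behind a Cauchy distribution.

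**Harmonic Analysis.** Our dichotomy between lines and crossings is modeled on the broad–narrow method of Bourgain and Guth [15], and the count of tube intersections goes back to Córdoba [16]. Sobolev inequalities with the field $x\cdot\nabla$ are in the spirit of Klainerman [17]. The lattice is of the kind used by Frolov [18], and the reduction from privacy to volume resembles that of Hardt and Talwar [19].

## 2 Preliminaries: RPP and Sliced Sensitivity

A Pufferfish scenario $(\mathcal S,\mathcal Q,\Theta)$ consists of secrets, pairs of secrets to be protected, and priors on the secret and the dataset $X$. For a query $f$ with values in $\mathbb R^d$, let $P_\theta^{f,s_i}$ be the law of $f(X)$ given the secret $s_i$ under the prior $\theta$. Write
$$\mathtt D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad \mathtt D_\infty(p\|q)=\log\operatorname{ess\,sup}\frac pq .$$

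**Definition 2.1 (RPP [3]).** A mechanism is $(\alpha,\epsilon)$-RPP if its output laws given $s_i$ and given $s_j$ have $\mathtt D_\alpha\le\epsilon$, for all $\theta\in\Theta$ and all $(s_i,s_j)\in\mathcal Q$ of positive probability. The case $\alpha=\infty$ is pure $\epsilon$-PP.

**Sliced sensitivity.** Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $P^u$ be the image of $P$ under $x\mapsto\langle x,u\rangle$. For probability measures $P,Q$ on $\mathbb R^d$, put
$$w(u)=W_\infty(P^u,Q^u),\qquad \mathsf S(P,Q)=\|w\|_{L^2(\omega)}.$$
Here $W_\infty$ is the least almost-sure bound on the displacement in a coupling. The sensitivities of [6] are
$$\Delta^u_\infty=\sup_{\theta,\,(s_i,s_j)}W_\infty\big((P_\theta^{f,s_i})^u,(P_\theta^{f,s_j})^u\big),\qquad \overline\Delta^2=\int(\Delta_\infty^u)^2\,d\omega(u).$$
Their mechanism for Average SRPP adds Gaussian noise of variance $\alpha\overline\Delta^2/(2\epsilon)$ to each coordinate.

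**Threat model.** The curator passes $f(X)$ through a channel (a Markov kernel) $K$ on $\mathbb R^d$. As in the calibration just recalled, $K$ depends on the scenario only through a bound on $\overline\Delta$. The adversary knows both the scenario and $K$, and sees the full output.

**Notation.** $B(x,r)$ is a closed ball, $B_r=B(0,r)$, and $E^r$ is the closed $r$-neighborhood of $E$. We write $\nu=P-Q$ and $\alpha^*=\alpha/(\alpha-1)$, with $\infty^*=1$. Fix a smooth radial function $\phi$ with $\mathbf 1_{B_1}\le\phi\le\mathbf 1_{B_2}$, and set $\phi_r(x)=\phi(x/r)$. Constants in $\lesssim$ may depend on $d,\alpha,\epsilon$ and on the fixed parameters $\beta,\eta,L$ below. They never depend on the measures or the scales.

## 3 Optimal Accuracy under Sliced Calibration

We require privacy in every scenario, with no assumption on the range of the query. Accuracy is required for answers in a given ball. Fix a failure probability $\beta\in(0,1)$.

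**Definition 3.1.** A channel $K$ is *sound at $\Delta$* if it is $(\alpha,\epsilon)$-RPP for every scenario and query with $\overline\Delta\le\Delta$. It is *$h$-accurate on $B_R$* if $K(x,B(x,h))\ge1-\beta$ for all $x\in B_R$. Let $\mathrm{Err}_\alpha(\Delta,R)$ be the infimum of the $h$ for which some channel has both properties.

Every pair of laws arises from a scenario with two secrets and one prior. Soundness is therefore equivalent to
$$\mathsf S(P,Q)\le\Delta\quad\Longrightarrow\quad \mathtt D_\alpha(PK\|QK)\le\epsilon .$$

**Theorem 3.2.** Fix $d\ge2$, $\alpha\in(1,\infty]$, $\epsilon\in(0,\infty)$ and $\beta\in(0,1)$. As $\Delta/R\to0$,
$$\mathrm{Err}_\alpha(\Delta,R)=R\,(\Delta/R)^{\gamma_d(\alpha)+o(1)},$$
where
$$\gamma_d(\alpha)=\begin{cases}\dfrac2{d+2},&1<\alpha\le2+\frac2d,\\[2mm] \dfrac{d\alpha-2}{d^2(\alpha-1)},&2+\frac2d\le\alpha\le4+\frac2d,\\[2mm] \dfrac{2\alpha^*}{2d+1},&4+\frac2d\le\alpha\le\infty.\end{cases}$$
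Equivalently, $\gamma_d(\alpha)$ is the minimum of the three expressions.

Thus a small sliced sensitivity does certify unsliced privacy, with polynomially small error. However, the curse of dimensionality reappears in the accuracy. Asymptotically, each halving of the error requires dividing $\Delta$ by a factor between $2^{(d+2)/2}$ and $2^{d+1/2}$. In the plane the first two regimes merge: the exponent is $1/2$ up to $\alpha=5$ and then decreases to $2/5$.

**Corollary 3.3.** Let $d\ge2$ and $\Delta>0$. No additive channel $x\mapsto x+N$ is sound at $\Delta$, whatever the law of $N$, the order $\alpha$ and the finite budget $\epsilon$.

In particular, no inflation of the variance turns the Gaussian calibration of [6] into an RPP guarantee for all scenarios. Its SRPP guarantee is unaffected.

## 4 The Multiscale Mechanism

In this section, we give the upper bound. By scaling, we take $R=1$.

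> **Algorithm 1.** Input: the answer $x=f(X)$ and a scale $h\le1/2$.
>
> 1. Let $J=\lceil\log_2(1/h)\rceil$ and $r_j=2^jh$. Take $j=0$ with probability $1-\beta/2$, and otherwise take $j$ uniform in $\{1,\dots,J\}$.
> 2. Draw $N$ with density proportional to $\phi_{r_j}$ and set $Y=x+N$.
> 3. With independent probability $\beta/2$, and also whenever $Y\notin B_2$, replace $Y$ by a uniform point of $B_2$. Return $Y$.

**Theorem 4.1.** Let $0<\gamma'<\gamma_d(\alpha)$. For all sufficiently small $\Delta$, Algorithm 1 with $h=\Delta^{\gamma'}$ is sound at $\Delta$ and $2h$-accurate on $B_1$.

The occasional large noise lets mass of $Q$ at any distance help to mask $P$. Up to a factor $O(J)$, the output density under $Q$ dominates the maximal function
$$M_h(x)=\max\Big\{1,\ \sup_{t\ge h}t^{-d}Q(B(x,t))\Big\}.$$
The task is to bound how often $P$ exceeds this function.

### 4.1 Tube Decomposition

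Fix $r>0$. For each $\rho\in\{r,2r,4r,\dots\}$, choose a maximal $r/(2\rho)$-separated set of unit vectors $e$, and form the *tubes* $T=[\rho e,2\rho e]^r$. Write $\rho_T,e_T$ for the parameters of $T$, and $\mathcal T_r$ for the whole family.

These tubes cover $\mathbb R^d$, and $r+|x|\asymp\rho_T$ on $T$. Let $T_r(x)$ be the first tube containing $x$ in a fixed enumeration. Put $\angle(e,e')=\min\{|e-e'|,|e+e'|\}$.

**Lemma 4.2.** Let $\mathsf S(P,Q)\le\Delta$, $r>0$ and $L\ge1$. There are measurable weights $v_T(c)\ge0$ such that, for every $c\in\mathbb R^d$,
$$\sum_{T\in\mathcal T_r}v_T(c)\lesssim\Delta^2/r. \tag{1}$$
Moreover, for every $x$, unit vector $e$ and $0\le\tau\le Lr$, with $T=T_r(x-c)$ inside the integrals,
$$|\nu*\phi_r(x)|\lesssim\Big(M_r(x)\int v_T(c)\,dQ(c)\Big)^{1/2}+\frac{\Delta^2}{r^2},\tag{2}$$
$$|\nu*\phi_r(x)-\nu*\phi_r(x+\tau e)|\lesssim\Big(M_r(x)\int v_T(c)\Big(\angle(e,e_T)+\frac r{\rho_T}\Big)^2dQ(c)\Big)^{1/2}+\frac{\Delta^2}{r^2}.\tag{3}$$

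Each center $c$ has a fixed budget to spread over the tubes that issue from it. By (2), excess mass at $x$ must be paid for by tubes through $x$. By (3), variation in a direction $e$ must be paid for mainly by tubes transverse to $e$.

### 4.2 A Moment Bound

Define $\Lambda_h(x)=P(B(x,h))/(h^dM_h(x))$.

**Proposition 4.3.** Let $1<\alpha<\infty$ and $\eta>0$. If $\mathsf S(P,Q)\le\Delta$ and $\Delta^{\gamma_d(\alpha)}\le h\le1$, then
$$\int_{B_3}\Lambda_h^{\alpha-1}\,dP\lesssim h^{-\eta}.$$

The three regimes arise in the proof of this proposition. Theorem 4.1 follows by interpolating it with a total variation bound.

## 5 Lower Bounds for Arbitrary Mechanisms

In this section, we first turn privacy into a statement about volume, and then give three extremal pairs.

**Lemma 5.1.** Let $\mathsf S(P,Q)\le\Delta$, let $E\subset B_2$ be compact, and suppose that $Q$ has density $O(1)$ on $E^{1/4}$. If some channel is sound at $\Delta$ and $h$-accurate on $B_1$ with $h\le1/100$, then
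$$P(E)^{\alpha^*}\lesssim\operatorname{vol}(E^{10h}).$$

We therefore need $P$ to charge a thin set near which $Q$ is diffuse, while their projections remain close.

**Proposition 5.2.** For all small $s>0$ and each row below, there are $P,Q$ and a compact $E\subset B_2$ such that $Q$ has density $O(1)$ on $E^{1/4}$ and the following bounds hold for $h\le1$.

| Pair | $\mathsf S(P,Q)/\log^3(1/s)\lesssim$ | $P(E)\gtrsim$ | $\operatorname{vol}(E^h)\lesssim$ |
|---|---|---|---|
| (a) Lattice of $(d-2)$-planes | $s^{(d+2)/2}$ | $1$ | $s^{-2}(h+s^2)^2$ |
| (b) Planar lattice of points, $d\ge3$ | $s^{d}$ | $s^{d-2}$ | $s^{-2}(h+s^2)^d$ |
| (c) One segment | $s^{d+1/2}$ | $s^{d-1}$ | $h^{d-1}$ |

The rows match the three regimes of Theorem 3.2 in order. As $\alpha$ grows, the worst leakage moves to rarer events.

## 6 Conclusion

We determined the accuracy exponent at which average sliced sensitivity can be converted into unsliced Rényi or pure Pufferfish privacy. The conversion is possible in every dimension, but not by additive noise alone.

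The result is asymptotic for fixed $d$, and we have not optimized the $o(1)$ term. Theorem 4.1 still applies if the curator also knows $\sup_u\Delta^u_\infty$, or knows that the query is bounded. Our lower bounds do not determine the optimal exponents under those stronger promises.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. ACM TODS, 2014.

[3] C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. ICML, 2024.

[4] I. Mironov. Rényi differential privacy. CSF, 2017.

[5] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.

[6] T. Zhang, Y. Vorobeychik. Sliced Rényi Pufferfish privacy: Tractable privatization mechanism and private learning with gradient clipping. arXiv:2512.01115.

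[7] N. Ding. Kantorovich mechanism for Pufferfish privacy. AISTATS, 2022.

[8] M. Chen, O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. AISTATS, 2023.

[9] N. Ding, W. Yang, Z. Zhang. $\alpha$-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723.

[10] K. Chaudhuri, J. Imola, A. Machanavajjhala. Capacity bounded differential privacy. NeurIPS, 2019.

[11] G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465.

[12] S. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

[13] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[14] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

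[15] J. Bourgain, L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. GAFA, 2011.

[16] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math., 1977.

[17] S. Klainerman. Uniform decay estimates and the Lorentz invariance of the classical wave equation. CPAM, 1985.

[18] K. K. Frolov. Upper error bounds for quadrature formulas on function classes. Dokl. Akad. Nauk SSSR, 1976.

[19] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

## Outline of Appendix

Appendices A–C prove the upper bound, and Appendices D–E prove the results of Sec. 5. Appendix F combines them. We use $\hat g(\xi)=\int e^{-i\langle\xi,x\rangle}g(x)\,dx$. The *slice CDF* $F_u(t)$ of a signed measure is its mass on $\{x:\langle x,u\rangle\le t\}$.

## A Proof of Lemma 4.2

**Step 1 (Decomposition over centers).** Let $F_u$ be the slice CDF of $\nu$, and consider a direction with $w=w(u)\le r$. An optimal coupling gives $|F_u(t)|\le Q^u([t-w,t+w])$. Hence, for a measurable $\vartheta$ with $|\vartheta|\le1$,
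$$F_u(t)=\vartheta(u,t)\int\mathbf 1\{|t-\langle c,u\rangle|\le w\}\,dQ(c).$$
For $\lambda>0$, integration by parts yields
$$\hat\nu(\lambda u)=\int e^{-i\lambda\langle c,u\rangle}m_c(\lambda u)\,dQ(c),\qquad m_c(\lambda u)=i\lambda\int_{-w}^{w}e^{-i\lambda t}\vartheta(u,\langle c,u\rangle+t)\,dt.$$
Set $m_c(\lambda u)=0$ when $w(u)>r$, and define the smooth function $g_c$ by $\hat g_c=m_c\hat\phi_r$.

The discarded directions have $\omega$-measure at most $\Delta^2/r^2$. Also $|\hat\nu|\le2$, and $\hat\phi_r$ is radial with $L^1$ norm independent of $r$. Fourier inversion therefore gives
$$\nu*\phi_r(x)=\int g_c(x-c)\,dQ(c)+O(\Delta^2/r^2).\tag{4}$$

**Step 2 (Radial regularity).** For every $j\ge0$,
$$|(\lambda\partial_\lambda)^jm_c(\lambda u)|\lesssim_j\lambda\,w(u)(1+\lambda r)^j.$$
On the Fourier side, $\mathcal D=x\cdot\nabla$ acts as $-d-\lambda\partial_\lambda$, and $r\partial_k$ acts as multiplication by $ir\lambda u_k$. Neither differentiates in $u$. For any fixed product $\mathcal V$ of these operators, Plancherel's theorem and the rapid decay of $\hat\phi$ and its derivatives give
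$$\|\mathcal Vg_c\|_2^2\lesssim\Delta^2r^{2d}\int_0^\infty\frac{\lambda^{d+1}\,d\lambda}{(1+\lambda r)^{d+3}}\lesssim\Delta^2r^{d-2}.\tag{5}$$

**Step 3 (Suprema on tubes).** Let $T^*=T^{Lr}$ and $T^{**}=[\rho_Te_T,4\rho_Te_T]^{(2L+4)r}$. If $y\in T^{**}$, then $\rho_T\asymp r+|y|$, and $e_T$ lies in a cap of radius $O(r/\rho_T)$ determined by $y$. Thus the sets $T^{**}$, $T\in\mathcal T_r$, have bounded overlap.

For smooth $H$, the one-dimensional Sobolev inequality gives
$$|H(y)|^2\lesssim\int_1^2(|H|^2+|\mathcal DH|^2)(ty)\,dt.$$
Fix $x\in T^*$, integrate over $y\in B(x,r)$, and substitute $y'=ty$. The set $\{t\in[1,2]:|y'-tx|\le2r\}$ is empty unless $y'\in T^{**}$, and its length is at most $\min\{1,4r/|x|\}\lesssim r/\rho_T$. Therefore
$$\int_{B(x,r)}|H|^2\lesssim\frac r{\rho_T}\int_{T^{**}}(|H|^2+|\mathcal DH|^2).$$
Combine this with the Sobolev inequality
$$|g(x)|^2\lesssim r^{-d}\sum_{|\kappa|\le d}\int_{B(x,r)}|(r\partial)^\kappa g|^2,$$
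applied to $g=g_c$, $r\partial_kg_c$ and $\mathcal Dg_c$. Put
$$b_T(c)=\sup_{T^*}\big(|g_c|+r|\nabla g_c|+|\mathcal Dg_c|\big),\qquad v_T(c)=\rho_T\,b_T(c)^2.$$
Bounded overlap and (5) give $\sum_Tv_T(c)\lesssim r^{1-d}\Delta^2r^{d-2}$, which is (1).

**Step 4 (Pointwise bounds).** Every point of $T^*$ has the form $te_T+O(r)$ with $t\ge\rho_T$. Hence $|\partial_{e_T}g_c|\lesssim b_T/\rho_T$ on $T^*$, while $|\nabla g_c|\le b_T/r$. For $y\in T$ it follows that
$$|g_c(y)|\le b_T,\qquad |g_c(y)-g_c(y+\tau e)|\lesssim b_T\big(\angle(e,e_T)+r/\rho_T\big).$$
Insert these bounds in (4) and apply Cauchy–Schwarz in $c$. This proves (2) and (3), because
$$\int\frac{dQ(c)}{r+|x-c|}\lesssim1+M_r(x)\sum_{j\ge0:\,2^jr\le1}(2^jr)^{d-1}\lesssim M_r(x).\qquad\square$$

## B Proof of Proposition 4.3

Put $a=\alpha-1$ and $s_0=\Delta^{2/(2d+1)}$. The hypothesis $h\ge\Delta^{\gamma_d(\alpha)}$ amounts to
$$\Delta^2\le h^{d+2},\qquad \Delta^{1-2/d}(\Delta/h^d)^a\le1,\qquad s_0(s_0/h)^a\le1.\tag{6}$$
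Fix $L\ge40$ with $L^\eta\ge20$, and then a large constant $C_1$. Points with $\Lambda_h\le C_1$ contribute $O(1)$ to the integral. For any other $x\in B_3$, write $M=M_h(x)$, $\Lambda=\Lambda_h(x)$ and $m(r)=P(B(x,r))$. A *scale* means one of $h,Lh,L^2h,\dots$

**Step 1 (The scale where the excess ends).** Let $s$ be the last scale before the first failure of $m(r)>C_1Mr^d$. Then $s<1$ and
$$m(Ls)\lesssim Ms^d,\qquad\Lambda\lesssim(s/h)^d.\tag{7}$$
If $C_1$ is large enough, then at every scale $r\le s$,
$$\nu*\phi_r(x)\ge m(r)-2^dMr^d\ge\tfrac34m(r).$$
By (6), the error terms in (2) and (3) are $O(r^d)$, hence at most $m(r)/8$. Since $M_r(x)\le M$, inequality (2) at $r=s$ gives
$$Ms^{2d}\lesssim\int v_T(c)\,dQ(c),\qquad T=T_s(x-c).\tag{8}$$
Together with (1), this shows $s\lesssim s_0$.

**Step 2 (Lines or crossings).** Let $\ell$ be the largest scale below $s$ with $m(L\ell)\le Lm(\ell)/20$. Call $x$ *broad* if such a scale exists, and *narrow* otherwise.

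Consider a scale $r=s/L^i$, with $r>\ell$ in the broad case. Iterating the reverse inequality gives
$$m(r)\le(20/L)^im(s)\lesssim h^{-\eta}Ms^{d-1}r.$$
Taking $r=h$ in the narrow case and $r=L\ell$ in the broad case, we obtain
$$\Lambda\lesssim h^{-\eta}(s/h)^{d-1}\ \ \text{(narrow)},\qquad \Lambda h^d\lesssim h^{-\eta}s^{d-1}\ell\ \ \text{(broad)}.\tag{9}$$

Suppose $x$ is broad, and let $e$ be any unit vector. The balls $B(x+5i\ell e,2\ell)$, $1\le i\le(L-2)/5$, are disjoint and lie in $B(x,L\ell)$. There are at least $L/10$ of them, so one has $P$-mass at most $m(\ell)/2$. At its center, $\nu*\phi_\ell\le m(\ell)/2$, whereas $\nu*\phi_\ell(x)\ge3m(\ell)/4$. Since $m(\ell)\ge\Lambda Mh^d$, inequality (3) yields, *for every* $e$,
$$M(\Lambda h^d)^2\lesssim\int v_{T'}(c')\Big(\angle(e,e_{T'})+\frac\ell{\rho_{T'}}\Big)^2dQ(c'),\qquad T'=T_\ell(x-c').\tag{10}$$

**Step 3 (Counting).** Partition the points by their type, by $s$ and $\ell$, and by the dyadic sizes of $M,\Lambda\in[1,h^{-d}]$. There are $O(\log^4(2/h))$ classes. Let $\mu$ be the restriction of $P$ to one class, and let $\delta$ be its mass. By (7), every ball of radius $s$ has $\mu$-mass $O(Ms^d)$.

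For $T\in\mathcal T_s$, the set $(c+T)\cap B_3$ is covered by $O(1/s)$ such balls. Integrating (8) against $\mu$ and using (1) gives $\delta Ms^{2d}\lesssim(\Delta^2/s)Ms^{d-1}$. Thus
$$\delta\lesssim\Delta^2s^{-d-2}.\tag{11}$$

Now take a broad class. For $T\in\mathcal T_s$ and $T'\in\mathcal T_\ell$, let $\theta=\angle(e_T,e_{T'})$. The intersection $(c+T)\cap(c'+T')$ lies within $\ell$ of a segment of length $O(\min\{\rho_{T'},s/\theta\})$. It is therefore covered by $O(1+\min\{\rho_{T'}/s,1/\theta\})$ balls of radius $s$. Since $\ell\le\min\{s,\rho_{T'}\}$,
$$(\theta+\ell/\rho_{T'})^2\,\mu\big((c+T)\cap(c'+T')\big)\lesssim Ms^d.$$
Multiply the integrand of (8) by (10), choosing $e=e_T$ for each $c$. Integrate against $\mu$ and apply (1) at both scales:
$$\delta\,M^2s^{2d}(\Lambda h^d)^2\lesssim\frac{\Delta^2}{s}\cdot\frac{\Delta^2}{\ell}\cdot Ms^d.$$
Eliminating $\ell$ with (9) and using $M\ge1$ gives
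$$\delta\lesssim h^{-\eta}\Delta^4s^{-2}(\Lambda h^d)^{-3}.\tag{12}$$

**Step 4 (The three regimes).** For a narrow class, (9) and (11) give
$$\delta\Lambda^a\lesssim h^{-a\eta}\cdot\Delta^2s^{-d-2}(s/h)^{(d-1)a}.$$
The second factor is monotone in $s$, and $h\le s\lesssim s_0$. Its values at $h$ and $s_0$ are $\Delta^2h^{-d-2}$ and $(s_0(s_0/h)^a)^{d-1}$. Both are at most $1$ by (6).

For a broad class, put $t=h\Lambda^{1/d}$, so that $h\le t\lesssim s\lesssim s_0$. By (11) and (12),
$$\delta\Lambda^a\lesssim h^{-\eta}\Phi(t),\qquad\Phi(t)=(t/h)^{da}\min\{\Delta^2t^{-d-2},\ \Delta^4t^{-3d-2}\}.$$
The function $\Phi$ is a multiple of a power of $t$ on each side of $\Delta^{1/d}$. It therefore suffices to check three values:
$$\Phi(h)\le\Delta^2h^{-d-2},\qquad\Phi(\Delta^{1/d})=\Delta^{1-2/d}(\Delta/h^d)^a,\qquad\Phi(s_0)\le\big(s_0(s_0/h)^a\big)^d.$$
Each is at most $1$ by (6).

Summing over the classes bounds the integral by $O(h^{-\alpha\eta}\log^4(2/h))$. Since $\eta>0$ is arbitrary, the proposition follows. $\square$

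## C Proof of Theorem 4.1

For $x\in B_1$, with probability at least $(1-\beta/2)^2\ge1-\beta$ we have $j=0$ and no replacement. The error is then at most $2h$.

**Step 1 (Output densities).** Let $\mathsf S(P,Q)\le\Delta$, and let $k$ be the density of $N$. The output density under $P$ is
$$p=(1-\beta/2)\,P*k+c_P\quad\text{on }B_2,$$
where $c_P\asymp1$ is the constant that makes $\int p=1$. Define $q$ and $c_Q$ likewise. Every noise scale has probability $\gtrsim1/J$, so
$$q(y)\gtrsim M_h(y)/J,\qquad p(y)\lesssim1+\max_jr_j^{-d}P(B(y,2r_j)).\tag{13}$$
Since $|\hat\nu(\lambda u)|\le\lambda w(u)$, Plancherel's theorem gives $\|\nu*\phi_r\|_2\lesssim\Delta r^{d/2-1}$, as in [14, Remark 3.5]. Consequently
$$|c_P-c_Q|+\|p-q\|_1\lesssim\Delta h^{-(d+2)/2}.\tag{14}$$
The right side is a positive power of $\Delta$, because $\gamma'<2/(d+2)$.

**Step 2 (Finite orders).** Choose a finite $\alpha'>\alpha$ with $\gamma_d(\alpha')\ge\gamma'$, and put $a=\alpha-1$, $a'=\alpha'-1$. By (13),
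$$\int p\,(p/q)^{a'}\lesssim J^{a'}\Big(1+\sum_jI_j\Big),\qquad I_j=\int_{B_2}\frac{\big(r_j^{-d}P(B(y,2r_j))\big)^{\alpha'}}{M_h(y)^{a'}}\,dy.$$
Let $r=4r_j$. If $r>1$, then $I_j\lesssim1$. Otherwise, write one factor $P(B(y,r/2))$ as an integral over $x$. When $|x-y|\le r/2$, we have $x\in B_3$, $B(y,r/2)\subset B(x,r)$ and $M_r(x)\le2^dM_h(y)$. Integrating in $y$ first and applying Proposition 4.3 gives
$$I_j\lesssim\int_{B_3}\Lambda_r^{a'}dP\lesssim h^{-\eta}.$$
The convexity inequality $t^\alpha-1\le\alpha t^a(t-1)$ and Hölder's inequality now yield
$$e^{a\mathtt D_\alpha(p\|q)}-1\le\alpha\int(p-q)_+(p/q)^a\lesssim\|p-q\|_1^{1-a/a'}\big(J^{\alpha'}h^{-\eta}\big)^{a/a'}.$$
For small enough $\eta$, (14) shows that this tends to zero with $\Delta$, uniformly in $P,Q$.

**Step 3 (Pure privacy).** Let $\alpha=\infty$, so that $\gamma'<2/(2d+1)$. By (1) and (2), for $r\ge h$,
$$r^{-d}|\nu*\phi_r(y)|\lesssim M_h(y)\Delta h^{-d-1/2}+\Delta^2h^{-d-2}.$$
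With (13) and (14), this gives $\sup|p-q|/q\lesssim J\Delta h^{-d-1/2}\to0$. $\square$

## D Proof of Lemma 5.1

Let $A=E^{10h}$. Consider the random similarity $g(x)=z+tOx$, where $z$ is uniform in $B_{1/2}$, $t$ is uniform in $[1/10,1/5]$, and $O$ is a Haar orthogonal matrix, all independent. Then $g(E^{1/4})\subset B_1$, $gA\supset(gE)^h$, and $\mathsf S(g_\#P,g_\#Q)\le\Delta$.

By accuracy, $(g_\#P)K$ gives $gA$ mass at least $(1-\beta)P(E)$. Soundness and Hölder's inequality imply
$$\big((1-\beta)P(E)\big)^{\alpha^*}\le e^\epsilon\int K(gc,gA)\,dQ(c).$$
We show that the integral has expectation $O(\operatorname{vol}A)$.

**Step 1 (Near points).** For every $g$, the image of $Q|_{E^{1/4}}$ has density $O(1)$ and is supported in $B_1$. For fixed $t,O$, its expected contribution is at most a constant times
$$\int_{B_1}dy\int K(y,dy')\,\Pr_z(y'-z\in tOA)\lesssim\operatorname{vol}A.$$

**Step 2 (Far points).** If $c\notin E^{1/4}$, then $\operatorname{dist}(c,A)\gtrsim1+|c|$. Substituting $y=z+tOc$ for $z$ gives
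$$\mathbb E\,K(gc,gA)\lesssim\int_{|y|\le1+|c|}dy\int K(y,dy')\,\Pr_{t,O}\big(t^{-1}O^{-1}(y'-y)\in A-c\big).$$
The probability is zero when $y'=y$. Otherwise $t^{-1}O^{-1}(y'-y)$ has density $O(|x|^{-d})$ at $x$, uniformly in $y'-y$. The probability is thus $O((1+|c|)^{-d}\operatorname{vol}A)$, and the whole expression is $O(\operatorname{vol}A)$. $\square$

## E Proof of Proposition 5.2

**Step 1 (Shared mass).** We use the following fact from [14, Lemma 4.1], and repeat its proof because our supports are unbounded. *If $P^u$ and $Q^u$ both dominate a density $b$, and the slice CDF of $\nu$ satisfies $|F_u|\le vb$ with $v>0$, then $w(u)\le v$.*

Indeed, for $y\in[t,t+v]$,
$$P^u((-\infty,t+v])-Q^u((-\infty,t])\ge\int_t^{t+v}b-v\,b(y).$$
The right side averages to zero over $y$, so the left side is nonnegative. The same holds with $P$ and $Q$ exchanged. Hence their quantiles differ by at most $v$.

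Let $\mathrm C(c,\rho)$ be the isotropic Cauchy law on $\mathbb R^d$ with center $c$ and scale $\rho$. Its density is $O(|x-c|^{-d})$, and its projection on $u$ has density
$$\frac{\rho}{\pi\big(\rho^2+(t-\langle c,u\rangle)^2\big)}.$$
All our centers have second coordinate zero, so any mixture $G$ of these laws has density $O(1)$ on $\{x_2\ge1/2\}$. We write $G^u(t)$ for its projected density.

**Step 2 (A projective lattice).** Let
$$\Gamma=\{(p+q\sqrt2,\ p-q\sqrt2):p,q\in\mathbb Z\}.$$
Every nonzero $k\in\Gamma$ has $|k_1k_2|\ge1$, so an axis-parallel box of area less than $1$ contains at most one lattice point. Hence a dyadic box $|k_1|\sim A_1$, $|k_2|\sim A_2$ contains $O(A_1A_2)$ lattice points. If $0<|k|\le1/s$, then $s\le|k_1|,|k_2|\le1/s$. Summing over dyadic boxes gives
$$\sum_{k\in\Gamma,\ 0<|k|\le1/s}\frac1{|k_1k_2|}\lesssim\log^2(1/s).\tag{15}$$

Take $n\in\{2,d\}$, and identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$. For $z=(z_1,z_2,z')\in\mathbb R^n$, let
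$$\Pi(z)=(z_1,1,z')/z_2.$$
Fix a smooth probability density $\chi$ on $\mathbb R^n$ supported within $1/4$ of $e_2$. Then $\sigma=\Pi_\#(\chi\,dz)$ has a smooth density on $\mathbb R^n$, supported in $B_2\cap\{x_2\ge4/5\}$.

Fix a Schwartz probability density $\psi$ on $\mathbb R^2$ with $\hat\psi$ supported in the unit disk. Let $\Gamma^*=\{\zeta:\langle\zeta,\Gamma\rangle\subset2\pi\mathbb Z\}$. By Poisson summation, with a constant $c_\Gamma>0$,
$$H_s(z):=\sum_{k\in\Gamma}\hat\psi(sk)\,e^{i(k_1z_1+k_2z_2)/s}=\frac{c_\Gamma}{s^2}\sum_{\zeta\in\Gamma^*}\psi\Big(\frac{(z_1,z_2)-s\zeta}{s^2}\Big)\ge0.$$
Let $\sigma_s=\Pi_\#(H_s\chi\,dz)$. Its mass is $m_s=1+O(s)$, by the rapid decay of $\hat\chi$. Define
$$E=\Pi\big(\{z\in\operatorname{supp}\chi:\operatorname{dist}((z_1,z_2),s\Gamma^*)\le s^2\}\big).$$
The analytic function $\psi$ has positive mass on the unit disk, and $\chi$ is bounded below on some fixed cube, so $\sigma_s(E)\gtrsim1$. The set $E$ lies within $O(s^2)$ of $O(s^{-2})$ bounded pieces of $(n-2)$-planes. Thus
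$$\operatorname{vol}(E^h)\lesssim s^{-2}(h+s^2)^{d-n+2}.\tag{16}$$

**Step 3 (Hiding each mode).** Let $F_u$ be the slice CDF of $\sigma_s-m_s\sigma$, first for $u=(u_1,u_2,u')\in\mathbb S^{n-1}$. Put $N=(u_1,-t,u')$. On $\operatorname{supp}\chi$, the condition $\langle\Pi z,u\rangle\le t$ is equivalent to $\langle z,N\rangle\le-u_2$. With $\xi=(k/s,0)$, we have
$$F_u(t)=\sum_{k\ne0}\hat\psi(sk)I_k,\qquad I_k=\int_{\langle z,N\rangle\le-u_2}\chi(z)\big(e^{i\langle\xi,z\rangle}-\hat\chi(-\xi)\big)\,dz.$$
The integrand has total integral zero. So $I_k=0$ unless the boundary hyperplane meets $\operatorname{supp}\chi$. In that case $|t|\le2$ and $|u_2|\le2|N|$, whence $|N|\asymp1$.

Let $\xi_\parallel$ be the component of $\xi$ parallel to the hyperplane. Integration by parts along $\xi_\parallel$ produces no boundary terms. One further integration by parts along $\xi$ gains a factor $|\xi|^{-1}$, including in the boundary term. Together with the rapid decay of $\hat\chi$, this gives
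$$|I_k|\lesssim|\xi|^{-1}(1+|\xi_\parallel|)^{-d-2}.$$
Set $c_k=-(k_2/k_1)e_1$ and $\rho_k=s/|k_1|$. Then
$$|\xi_\parallel|\,|N|=|\xi\wedge N|\ge\max\{|\xi_1t+\xi_2u_1|,\ |\xi||u'|\},\qquad|\xi_1t+\xi_2u_1|=\frac{|t-\langle c_k,u\rangle|}{\rho_k}.$$
It follows that
$$|I_k|\lesssim\frac s{|k|}\Big(1+\frac{|t-\langle c_k,u\rangle|}{\rho_k}\Big)^{-2}\Big(1+\frac{|u'|}s\Big)^{-d}.\tag{17}$$

When $n=2$ the last factor is absent, and (17) extends to all $u\in\mathbb S^{d-1}$. To see this, let $\tau$ be the length of the planar component of $u$. If $\tau=0$, then $I_k=0$. Otherwise, rescaling replaces $\rho_k$ by $\tau\rho_k\le\rho_k$, which only improves the bound.

Let $G_1$ be the mixture of the laws $\mathrm C(c_k,\rho_k)$, $0<|k|\le1/s$, with weights proportional to $1/|k_1k_2|$. Since $s\rho_k/|k|\le s^2/|k_1k_2|$, (15) and (17) yield
$$|F_u(t)|\lesssim s^2\log^2(1/s)\,(1+|u'|/s)^{-d}\,G_1^u(t).\tag{18}$$

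**Step 4 (Hiding a thickening).** Let $V$ be a linear subspace of dimension $j<d$, and let $\sigma$ be a fixed smooth probability density on $V$, supported in $B_2$. Let $\tilde\sigma$ be its convolution with the uniform law on the ball of radius $s$ in $V^\perp$. Then $s^{d-j}\tilde\sigma$ has density $O(1)$ on $\mathbb R^d$.

Let $\tau$ be the length of the projection of $u$ on $V$. The CDF of $\sigma^u$ has second derivative $O(\tau^{-2})$, and the added displacement has mean zero. So the slice CDF $\tilde F_u$ of $\sigma-\tilde\sigma$ is $O(\min\{1,s^2/\tau^2\})$, and it vanishes for $|t|>2\tau+s$.

Let $G_0$ be the uniform mixture of $\mathrm C(0,2^is)$ over $0\le i\le\log_2(1/s)$. Using the component with $2^is\asymp s+\tau$ gives
$$|\tilde F_u(t)|\lesssim\frac{s^2\log(1/s)}{s+\tau}\,G_0^u(t).\tag{19}$$
Since $\omega(\tau\le x)\lesssim x^j$, the integral $\int(s+\tau)^{-2}d\omega$ is $O(1/s)$ for $j=1$ and $O(\log(1/s))$ for $j=2$.

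**Step 5 (The three pairs).** In each case we choose measures $\mu_\pm$ of equal mass $O(1)$, with $\mu_-$ of density $O(1)$. We let $P$ and $Q$ be the normalizations of $\mu_++G_0+G_1$ and $\mu_-+G_0+G_1$. The density condition on $Q$ holds because $E^{1/4}\subset\{x_2\ge1/2\}$. Step 1 turns (18) and (19) into bounds on $w$.

(a) Take $n=d$, $\mu_+=\sigma_s$ and $\mu_-=m_s\sigma$. Then
$$w(u)\lesssim s^2\log^2(1/s)(1+|u'|/s)^{-d}.$$
As $\omega(|u'|\le x)\lesssim x^{d-2}$, we get $\mathsf S(P,Q)\lesssim s^{(d+2)/2}\log^2(1/s)$.

(b) Take $n=2$, $V=\mathbb R^2$, $\mu_+=s^{d-2}\sigma_s$ and $\mu_-=s^{d-2}m_s\tilde\sigma$. Adding (18) and (19) gives $w(u)\lesssim s^d\log^2(1/s)/(s+\tau)$. Hence $\mathsf S(P,Q)\lesssim s^d\log^3(1/s)$.

(c) Take $V=\mathbb Re_2$, a smooth $\sigma$ supported on $E=[e_2,2e_2]$, $\mu_+=s^{d-1}\sigma$ and $\mu_-=s^{d-1}\tilde\sigma$. Then (19) gives $\mathsf S(P,Q)\lesssim s^{d+1/2}\log(1/s)$.

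The mass and volume bounds follow from $\sigma_s(E)\gtrsim1$ and (16) in (a) and (b). They are immediate in (c). $\square$

## F Proofs of Theorem 3.2 and Corollary 3.3

Dilation gives $\mathrm{Err}_\alpha(\Delta,R)=R\,\mathrm{Err}_\alpha(\Delta/R,1)$, so let $R=1$. Theorem 4.1 is the upper bound.

For the lower bound, take a channel that is sound at $\Delta$ and $h$-accurate on $B_1$. We may assume $h\le1/100$. Choose the row of Proposition 5.2 that corresponds to the regime of $\alpha$. When $d=2$, row (a) serves for the first two regimes, which have the same exponent. Choose $s$ so that the row's bound on $\mathsf S(P,Q)$ equals $\Delta$, and apply Lemma 5.1.

- In (a), $s=\Delta^{2/(d+2)+o(1)}$ and $1\lesssim s^{-2}(h+s^2)^2$. Thus $h\gtrsim s$.
- In (b), $s=\Delta^{1/d+o(1)}$ and $s^{(d-2)\alpha^*}\lesssim s^{-2}(h+s^2)^d$, that is, $h+s^2\gtrsim s^{d\gamma_d(\alpha)}$. Since $d\gamma_d(\alpha)\le2d/(d+2)<2$, this gives $h\gtrsim s^{d\gamma_d(\alpha)}$.
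- In (c), $s=\Delta^{2/(2d+1)+o(1)}$ and $s^{(d-1)\alpha^*}\lesssim h^{d-1}$. Thus $h\gtrsim s^{\alpha^*}$.

In every case $h\ge\Delta^{\gamma_d(\alpha)+o(1)}$, which proves Theorem 3.2.

Finally, an additive channel is $h$-accurate on every $B_R$ for a single finite $h$. For fixed $\Delta>0$, Theorem 3.2 gives $\mathrm{Err}_\alpha(\Delta,R)=R^{1-\gamma_d(\alpha)+o(1)}\to\infty$ as $R\to\infty$. So the channel cannot be sound, which proves Corollary 3.3. $\square$
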